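\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Estimating transaction costs without a model of order flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the bid--ask spread from transaction prices rely on a model for the unobserved trade directions. When orders are persistent or react to past prices, the standard estimators have a bias that does not vanish with the sample size. We show that no such model is needed. A characteristic function estimator is $\sqrt n$-consistent for every innovation law and every order flow that does not depend on current or future innovations, provided the frequency of buy--sell reversals stays away from zero and one. It comes with a finite-sample confidence set. A second estimator allows arbitrary bounded stochastic volatility. We then find the minimax rate, uniformly down to zero spread and with no logarithmic gap, for each of twelve combinations of order flow and innovations. Roll's rate $n^{-1/4}$ becomes $n^{-1/8}$ when the flow is unknown. It becomes $n^{-1/10}$ when the flow also reacts to prices and the innovation law is unknown, and $(\log n)^{-1/2}$ when volatility may move with an unknown flow. If orders may depend on the current innovation, the spread is not identified.
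\end{abstract}

\section{Introduction}\label{sec:intro}
When quotes are unavailable, the cost of trading has to be inferred from transaction prices. In the model of \citet{roll1984}, the efficient price $M_t$ and the trade price $P_t$ satisfy $M_t=M_{t-1}+U_t$ and $P_t=M_t+cQ_t$. Here $c$ is the half-spread and $Q_t=\pm1$ is the unobserved trade direction. One observes the returns
\begin{equation}\label{eq:model}
Y_t=c(Q_t-Q_{t-1})+U_t,\qquad t=1,\ldots,n.
\end{equation}
We call the sequence $(Q_t)$ the \emph{order flow}. Roll's estimator and the Bayesian estimator of \citet{hasbrouck2009} both treat it as a sequence of fair coin tosses.

Under the same assumption, and with Gaussian innovations $U_t$, \citet{rana2026} recently built a characteristic function (CF) estimator whose bias of order $n^{-1}$ can be removed. They showed that near zero spread its error has order $n^{-1/8}$, against $n^{-1/4}$ for Roll's estimator. They left open whether their estimator is best in any reasonable class for the purpose of reducing bias.

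Actual order flow is far from a sequence of coin tosses. It has long memory \citep{lillo2004} and responds to past returns \citep{chordia2002}. The resulting bias is of order one. The usual remedy is to specify a richer law for the flow, typically a Markov chain \citep{choi1988,stoll1989}. The most general results of this kind that we know are those of \citet{chen2017,chen2019}, who leave the innovation law unspecified and treat independent, unbalanced and Markov trade directions. This leaves two basic questions. Can the spread be learned from prices with no model for the flow? If so, how much accuracy is lost?

In this article we answer both. We construct a CF estimator that is $\sqrt n$-consistent when the innovation law is arbitrary and the flow is an arbitrary function of the past. We assume no moments or smoothness for the innovations, and no stationarity or mixing for the flow. A second CF estimator handles conditionally Gaussian innovations with an arbitrary bounded volatility process. Both rest on a fact that holds for every flow: moves from the bid to the ask alternate with moves from the ask to the bid.

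Our main result is Table~\ref{tab:rates}, which gives the smallest worst-case error that any estimator can achieve. The rate $n^{-1/8}$, which looks like a defect of the CF approach in \citet{rana2026}, is the best possible rate once the flow is unknown. Price feedback alone does not lower it further, nor does an unknown innovation law. Together they lower it to $n^{-1/10}$.

\begin{table}[H]
\centering
\caption{Minimax absolute error for the half-spread (Theorem~\ref{thm:minimax}).}\label{tab:rates}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
&\multicolumn{3}{c}{Innovations}\\
\cmidrule(l){2-4}
Order flow & Gaussian, $\mathcal G$ & Unknown law, $\mathcal M$ & Stochastic volatility, $\mathcal V$\\
\midrule
Fair & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/4}$\\
Exogenous & $n^{-1/8}$ & $n^{-1/8}$ & $(\log n)^{-1/2}$\\
Predictable & $n^{-1/8}$ & $n^{-1/10}$ & $(\log n)^{-1/2}$\\
Adapted & $1$ & $1$ & $1$\\
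\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} defines these classes and states the identity behind our estimators. Section~\ref{sec:cf} constructs the two CF estimators, and Section~\ref{sec:minimax} gives the minimax rates. Sections~\ref{sec:time} and~\ref{sec:conclusion} discuss computation and limitations. Related work and all proofs are in the appendices.

\section{Model and identification}\label{sec:model}
Choose units so that $0\le c\le1$. Let $(U_t)$ and $(Q_t)$ be adapted to a filtration $(\F_t)$, which may contain unobserved variables. We consider four increasing classes of order flow.
\begin{itemize}
\item \emph{Fair:} the $Q_t$ are independent uniform signs, all $\F_0$-measurable.
\item \emph{Exogenous:} the $Q_t$ are all $\F_0$-measurable, with any joint law.
\item \emph{Predictable:} $Q_t$ is $\F_{t-1}$-measurable for $t\ge1$. Orders may depend in any way on past prices, past innovations and private randomness.
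\item \emph{Adapted:} there is no further restriction, so $Q_t$ may depend on $U_t$.
\end{itemize}
We say that the innovations \emph{have law $F$} if each $U_t$ has law $F$ and is independent of $\F_{t-1}$. The columns of Table~\ref{tab:rates} are the following classes.
\begin{itemize}
\item $\mathcal G$: the innovations have law $N(0,V)$ for some $V\in[1,3]$.
\item $\mathcal M$: they have some law with mean zero and sixth moment at most $405$.
\item $\mathcal V$: given $\F_{t-1}$, $U_t$ is $N(0,V_t)$, where $V_t\in[1,3]$ is $\F_{t-1}$-measurable.
\end{itemize}
The numerical bounds are normalizations, chosen so that $\mathcal G\subset\mathcal M\cap\mathcal V$. In $\mathcal V$ the volatility may depend on past returns and on the flow.

Put
\[
D_t=\tfrac12(Q_t-Q_{t-1})\in\{-1,0,1\},\qquad r_n=\frac1n\sum_{t=1}^nD_t^2 .
\]
Then $Y_t=2cD_t+U_t$, and $r_n$ is the frequency of reversals. A flow that never reverses carries no information about $c$. We therefore fix any $r_0\in(0,1/4]$ and assess estimators on the event $r_n\ge r_0$.

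Existing estimators fail in these classes. If the flow is an exogenous symmetric Markov chain with reversal probability $r$, Roll's estimator converges to $2rc$ \citep{choi1988}. For Gaussian innovations and the momentum rule $Q_t=\operatorname{sign}(U_{t-1})$, the first autocovariance of returns is $c\,\E|U_1|-c^2$, which is positive for small $c>0$. The estimator of \citet{rana2026} inverts a statistic whose limit at frequency $a$ is $\tan^4(ac)$ for fair flow. For Gaussian innovations and a predictable flow with $r_n\to r$, equation \eqref{eq:condcf} below shows that the limit is instead $4r(3r-1)(ac)^4+O(a^6)$. At small frequencies this has the wrong sign whenever $r<1/3$.

Our estimators use discounted sums of past data. For $2\le K\le n$ and sequences $x,y$, let $\varrho=1-1/K$ and define
\begin{equation}\label{eq:B}
W^x_0=0,\qquad W^x_t=\varrho W^x_{t-1}+x_t,\qquad
B_K(x,y)=\frac1n\sum_{t=1}^nW^x_{t-1}y_t .
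\end{equation}
Products and functions of sequences are taken termwise, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(a)] For every sequence of signs there are weights $h_1,\ldots,h_n\in[0,1]$, with average $\overline h$, such that for every real sequence $a$,
\[
B_K(aD,D)=-\frac1n\sum_{t=1}^na_th_t,\qquad
\Bigl|\overline h-\frac{r_n}2\Bigr|\le\frac1K .
\]
\item[(b)] Let $\xi$ be a martingale difference sequence with conditional variances at most $v^2$. Then $\|B_K(\xi,D)\|_2$ is at most $\frac32vK^{-1/2}$ for predictable flow, and at most $vn^{-1/2}$ for exogenous flow.
\item[(c)] For such $\xi$ and any adapted $x$, $\|B_K(x,\xi)\|_2\le vn^{-1/2}\max_t\|W_t^x\|_2$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:key} proves this by summation by parts. Thus a long discounted sum of past returns predicts the bounce $D_t$, with a negative sign, whatever predictable rule the traders follow. Predictability cannot be dropped.

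\begin{proposition}\label{prop:hidden}
For every $c>0$ there is an adapted flow, with innovations of law $N(0,1)$, under which the $Y_t$ are independent $N(0,1)$ variables. At each date the conditional probability of a reversal is at least $\Phi(-c)$, where $\Phi$ is the standard normal distribution function.
\end{proposition}

In the construction, given in Appendix~\ref{app:hidden}, traders prefer the quote that is closer to the previous trade price.

\section{Characteristic function estimators}\label{sec:cf}

\subsection{An arbitrary innovation law}\label{sec:iv}
Suppose the innovations have a law $F$ with characteristic function $\varphi$, and the flow is predictable. Then
\begin{equation}\label{eq:condcf}
\E(e^{iuY_t}\mid\F_{t-1})=\varphi(u)\{1-2D_t^2\sin^2(cu)+iD_t\sin(2cu)\}.
\end{equation}
The unknown factor $\varphi$ cancels from the ratio of two weighted averages of $e^{iuY_t}$. We need weights that are correlated with $D_t$ for every flow, and Lemma~\ref{lem:key} supplies them.

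Let $J=\lfloor\log_2n\rfloor$. For $1\le j\le J$, compute \eqref{eq:B} with $K=2^j$ and $x=\tanh Y$. Put $z_{j,t}=2^{-j}W^x_{t-1}\in[-1,1]$, and let $\overline z_j$ be its average over $t$. Define
\[
\widehat\phi_0(u)=\frac1n\sum_{t=1}^ne^{iuY_t},\qquad
\widehat\phi_j(u)=\frac1n\sum_{t=1}^n(z_{j,t}-\overline z_j)e^{iuY_t}.
\]
With $\Lambda_{b,r}(u)=1-2r\sin^2(bu)$, the residuals and the loss are
\begin{align*}
\Delta_j(u;b,r,\gamma)&=\Lambda_{b,r}(u)\operatorname{Im}\bigl\{\widehat\phi_j(u)\overline{\widehat\phi_0(u)}\bigr\}-\gamma\sin(2bu)\,|\widehat\phi_0(u)|^2,\\
\mathcal L_n(b)&=\min_{r_0\le r\le1-r_0}\ \sum_{j=1}^J2^{-j}\min_{|\gamma|\le1}\sum_{l=1}^J2^{-l}\Delta_j(1/l;b,r,\gamma)^2 .
\end{align*}
Let $\widehat c_{\mathrm{IV}}$ be a measurable minimizer of $\mathcal L_n$ on $[0,1]$. For $0<\delta<1$, set
\[
\mathcal C_n=\{b\in[0,1]:\mathcal L_n(b)\le64/(\delta n)\},\qquad
\mathcal E_n=\{r_0\le r_n\le1-r_0\}.
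\]

\begin{theorem}\label{thm:iv}
Let $c\in(0,1]$, and let the innovations have any law $F$ on $\mathbb R$. For every $n\ge2$ and every predictable flow, $\Pr\{c\notin\mathcal C_n,\ \mathcal E_n\}\le\delta$. Moreover,
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup\ \Pr\Bigl\{\sup_{b\in\mathcal C_n\cup\{\widehat c_{\mathrm{IV}}\}}|b-c|>\frac x{\sqrt n},\ \mathcal E_n\Bigr\}=0,
\]
where the outer supremum runs over all predictable flows.
\end{theorem}

See Appendix~\ref{app:iv} for the proof. The law $F$ may be discrete, asymmetric or without a mean, and $\varphi$ may have zeros. The procedure uses no knowledge of $F$.

\subsection{Arbitrary stochastic volatility}\label{sec:vol}
In the class $\mathcal V$, the factor $\varphi$ changes with $t$ and no longer cancels. It is positive, however, and the weights in Lemma~\ref{lem:key}(a) are nonnegative. Consequently
\[
S(u)=-B_K(\sin(uY),Y)
\]
equals $\sin(2cu)$ times a nonnegative function, up to a small error. Its first sign change locates $\pi/(2c)$.

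Take $K=n^{1/3}$ and $\tau=n^{-1/6}\log n$. If the flow is known to be exogenous, we may instead take $K=4/r_0$ and $\tau=n^{-1/2}\log n$. Define
\[
\widehat u=\inf\{0<u\le\sqrt{\log n}:S(u)\le-\tau\},\qquad
\widehat c_{\mathrm Z}=\min\{1,\pi/(2\widehat u)\},
\]
with $\widehat c_{\mathrm Z}=0$ when the set is empty.

\begin{theorem}\label{thm:vol}
There are $C$ and $n_0$, depending only on $r_0$, such that the following holds for $n\ge n_0$, innovations in $\mathcal V$ and predictable flow. Outside an event of probability at most $C(\log n)^{-1/2}$, we have $\widehat c_{\mathrm Z}\le c$, and
\begin{equation}\label{eq:volbound}
c-\widehat c_{\mathrm Z}\le\frac{4\tau}{r_0c^2}\exp\Bigl\{\frac32\Bigl(1+\frac\pi{2c}\Bigr)^2\Bigr\}\le Cn^{-1/10}
\end{equation}
whenever $r_n\ge r_0$ and $c\ge10(\log n)^{-1/2}$.
\end{theorem}

Appendix~\ref{app:vol} gives the proof. At a fixed positive spread, the error is therefore $O_p(n^{-1/6}\log n)$ for predictable flow and $O_p(n^{-1/2}\log n)$ for exogenous flow. The volatility needs no continuity in time.

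\section{Small spreads and minimax rates}\label{sec:minimax}
For liquid securities the spread is small relative to volatility, so limits at a fixed $c$ can be misleading. For a class of flows and a class of innovations, define
\[
\mathcal R_n=\inf_{\widehat c}\ \sup\ \E\bigl[|\widehat c-c|\,\ind\{r_n\ge r_0\}\bigr].
\]
The infimum is over all measurable functions of $Y_1,\ldots,Y_n$. The supremum is over $c\in[0,1]$ and all models in the two classes.

\begin{theorem}\label{thm:minimax}
Fix $r_0\in(0,1/4]$. In each of the twelve cases of Table~\ref{tab:rates}, the ratio of $\mathcal R_n$ to the displayed rate is bounded away from zero and infinity as $n\to\infty$.
\end{theorem}

\subsection{Estimators that attain the rates}
Roll's estimator attains the first row, and $\widehat c_{\mathrm Z}$ attains the logarithmic entries. The other polynomial rates are attained by closed-form estimators. Let $\widehat\mu_k=n^{-1}\sum_tY_t^k$ and
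\[
\widehat\lambda=-2B_{\sqrt n}(Y,Y),\qquad \widehat V=\widehat\mu_2-\widehat\lambda .
\]
These estimate $4c^2r_n$ and the innovation variance. Writing $x_+=\max(0,x)$, define
\begin{align*}
\widehat c_K&=\frac12\Bigl(\frac{B_K(Y,Y^3-\widehat\mu_3)}{B_K(Y,Y)}-3\widehat V\Bigr)_+^{1/2}
&&\text{if }|B_K(Y,Y)|>(K/n)^{1/4},\\
\widehat c_{\mathrm G}&=\frac12\Bigl(\frac{\widehat\mu_4-3\widehat\mu_2^2}{\widehat\lambda}+3\widehat\lambda\Bigr)_+^{1/2}
&&\text{if }\widehat\lambda>n^{-1/4}.
\end{align*}
Each is set to zero when its condition fails.

\begin{proposition}\label{prop:upper}
Let $4/r_0\le K\le n$. Up to a constant depending only on $r_0$, the risk $\E[|\widehat c-c|\ind\{r_n\ge r_0\}]$ is at most
\begin{enumerate}
\item[(a)] $(K/n)^{1/8}$ for $\widehat c_K$, with exogenous flow and innovations in $\mathcal M$;
\item[(b)] $(K/n)^{1/8}+K^{-1/2}$ for $\widehat c_K$, with predictable flow and innovations in $\mathcal M$;
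\item[(c)] $n^{-1/8}$ for $\widehat c_{\mathrm G}$, with predictable flow and innovations in $\mathcal G$.
\end{enumerate}
\end{proposition}

Taking $K=4/r_0$ in (a) gives $n^{-1/8}$, and taking $K=n^{1/5}$ in (b) gives $n^{-1/10}$. All the upper bounds are proved in Appendix~\ref{app:upper}.

\subsection{Why the rates cannot be improved}
Each of the three main lower bounds compares a half-spread $c$ with a half-spread $5c/4$. We outline the constructions here and carry them out in Appendix~\ref{app:lower}.

For $n^{-1/8}$, the first market is Roll's own model. The second has long spells of buying or selling pressure, which make reversals less frequent. The second moments nearly agree, and the direction of the pressure changes often enough to hide the third moments.

For $n^{-1/10}$, we choose the innovation laws so that the conditional densities of the next return have the same even part in both markets. Their odd parts are set by the traders, who act as a feedback controller. They keep an observer's two estimates of the efficient price close together, and this needs a difference of only $O(c^5)$ in expected returns.

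For $(\log n)^{-1/2}$, we find two hidden Markov models whose transfer matrices differ by a rotation, so that their returns have the same law. Their innovation densities are within $e^{-\kappa/c^2}$ of Gaussian scale mixtures, for a constant $\kappa>0$.

\section{Computation time}\label{sec:time}
The recursion \eqref{eq:B} evaluates $B_K$ in one pass. Hence $\widehat c_K$ and $\widehat c_{\mathrm G}$ cost $O(n)$ operations, as Roll's estimator does, and so does each evaluation of $S(u)$. The statistics in $\mathcal L_n$ cost $O(n\log^2n)$ operations. The minimum over $\gamma$ is explicit, so what remains is a search over $(b,r)$ at a cost of $O(\log^2n)$ per point. No trade directions are simulated.

\section{Conclusion}\label{sec:conclusion}
Transaction prices determine the spread under any predictable order flow with a nondegenerate reversal frequency. At a fixed spread, the parametric rate survives even when the innovation law is unknown. The cost of not modelling the flow appears at small spreads, and Table~\ref{tab:rates} gives its exact order. In particular, no bias correction can retain Roll's rate $n^{-1/4}$ over all exogenous flows, even with Gaussian innovations.

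Our results concern rates. We have not optimized constants or run numerical experiments. We do not know whether the fixed-spread rate of Theorem~\ref{thm:vol} for predictable flow is optimal. The logarithmic lower bound uses volatility that depends on trade directions, and it does not cover volatility that is independent of the flow. Finally, price impact models such as that of \citet{glosten1988} allow a restricted dependence between $Q_t$ and $U_t$. Their rates under arbitrary flow remain open.

\subsection*{AI use statement}
This article, including its proofs, was produced by an AI system. It has not been independently refereed.

\appendix

\section{Literature Review}\label{app:literature}
\citet{choi1988} and \citet{stoll1989} adjust Roll's covariance formula for the probability of a reversal. \citet{huang1997} estimate richer structural models using observed trade directions. Methods based on daily highs and lows, such as those of \citet{corwin2012} and \citet{ardia2024}, use data beyond \eqref{eq:model}, and our lower bounds do not apply to them.

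The closest work is \citet{chen2017,chen2019}. The idea of removing an unknown innovation law through a ratio of characteristic functions is theirs. They prove identification, $\sqrt n$-consistency and asymptotic normality in several extended Roll models. Their extensions include adverse selection and random spreads, which we do not treat. Theorem~\ref{thm:iv} removes the model for the flow and allows feedback from prices.

\citet{rana2026} use the marginal characteristic function at two frequencies. At small frequencies their statistic reduces to the fourth cumulant, and $\widehat c_{\mathrm G}$ corrects that cumulant for an unknown reversal frequency. Their two boundary limits prompted Theorem~\ref{thm:minimax}.

\citet{jacod2017} and \citet{li2022} estimate moments of serially dependent microstructure noise in a high-frequency limit, under mixing conditions. Our $\widehat V$ is a kernel estimator of long-run variance, as in \citet{newey1987} and \citet{bn2008}. \citet{hasbrouck1993} discusses why second moments cannot identify a pricing error that is correlated with the innovation. Proposition~\ref{prop:hidden} is a version for the whole law of the returns, and its proof is in the spirit of \citet{burke1956}.

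The lower bounds use the two-point method \citep{tsybakov2009}. Moment matching for Gaussian mixtures \citep{wu2020} and equivalence of hidden Markov models under a change of basis \citep{ito1992} are also established tools. The first row of Table~\ref{tab:rates} follows from standard arguments and is included for comparison.

\section{Technical lemmas and identification}
Throughout, $C$ denotes a constant that depends at most on $r_0$ and may change between occurrences. Auxiliary notation is local to each proof.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
Set $Q_t=Q_n$ for $t>n$, and let $\overline Q_s=K^{-1}\sum_{j\ge1}\varrho^{j-1}Q_{s+j}\in[-1,1]$. Then $\sum_{t>s}\varrho^{t-s-1}D_t=(\overline Q_s-Q_s)/2$, so
\begin{equation}\label{eq:forward}
B_K(x,D)=-\frac1{2n}\sum_{s=1}^nx_s(Q_s-\overline Q_s).
\end{equation}
Since $D_s=Q_sD_s^2$, the identity in (a) holds with
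\[
h_s=\tfrac12D_s(Q_s-\overline Q_s)=\tfrac12D_s^2(1-Q_s\overline Q_s)\in[0,1].
\]
We have $|\overline Q_s-\overline Q_{s+1}|\le2/K$, and therefore
\[
\Bigl|\sum_{s=1}^nD_s\overline Q_s\Bigr|
=\frac12\Bigl|Q_n\overline Q_n-Q_0\overline Q_1+\sum_{s=1}^{n-1}Q_s(\overline Q_s-\overline Q_{s+1})\Bigr|
\le1+\frac nK\le\frac{2n}K .
\]
This proves (a).

For exogenous flow, the coefficients in \eqref{eq:forward} are $\F_0$-measurable, and (b) follows from orthogonality. For predictable flow write $W=W^\xi$, so that $\|W_t\|_2\le v\sqrt K$. Summation by parts gives
\[
2nB_K(\xi,D)=Q_nW_n-\sum_{t=1}^nQ_t\xi_t+\frac1K\sum_{t=1}^nQ_tW_{t-1}.
\]
The middle sum is a martingale. The three norms are thus at most $v\sqrt K$, $v\sqrt n$ and $vn/\sqrt K$, and the last is the largest. This proves (b). Part (c) follows from orthogonality of the terms $W^x_{t-1}\xi_t$.
\end{proof}

The nonzero $D_t$ alternate in sign. Hence, for any nonnegative monotone sequence $w$,
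\begin{equation}\label{eq:alternate}
\Bigl|\sum_tw_tD_t\Bigr|\le\max_tw_t .
\end{equation}
In particular, $|\sum_tD_t|\le1$, $|W_t^D|\le1$ and $|B_K(1,D)|\le K/n$.

\subsection{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}
Here and below, $G_v$ is the $N(0,v)$ density.
\begin{proof}
Let $Q_0$ be uniform. At date $t$, put $X_t=U_t-cQ_{t-1}$ and choose $Q_t=q$ with probability
\[
\frac{G_1(X_t+cq)}{G_1(X_t+c)+G_1(X_t-c)}.
\]
Suppose $Q_{t-1}$ is uniform and independent of $Y_1,\ldots,Y_{t-1}$. Given these returns, $X_t$ has density $\{G_1(x+c)+G_1(x-c)\}/2$, so $(X_t,Q_t)$ has density $G_1(x+cq)/2$. Since $Y_t=X_t+cQ_t$, the pair $(Y_t,Q_t)$ has density $G_1(y)/2$. The first claim follows by induction. Given $\F_{t-1}$, a reversal has probability
\[
\int\frac{G_1(x)G_1(x+2c)}{G_1(x)+G_1(x+2c)}\,dx\ge\frac12\int\min\{G_1(x),G_1(x+2c)\}\,dx=\Phi(-c).\qedhere
\]
\end{proof}

\subsection{A quantitative identification lemma}
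Let $\Theta=[0,1]\times[r_0,1-r_0]\times[-1,1]$. For $\theta=(c,r,\gamma)$ and $\theta'=(b,r',\gamma')$ in $\Theta$, put
\[
H_{\theta,\theta'}(u)=\gamma\sin(2cu)\Lambda_{b,r'}(u)-\gamma'\sin(2bu)\Lambda_{c,r}(u).
\]
\begin{lemma}\label{lem:ident}
Fix $c\in(0,1]$, $\gamma_0\in(0,1]$ and $l_0\ge1$. There is $\kappa>0$ such that
\[
\sum_{l\ge l_0}2^{-l}H_{\theta,\theta'}(1/l)^2\ge\kappa|\theta'-\theta|^2
\]
for all $\theta'\in\Theta$ and all $\theta=(c,r,\gamma)\in\Theta$ with $|\gamma|\ge\gamma_0$.
\end{lemma}
\begin{proof}
An entire function that vanishes at every $1/l$, $l\ge l_0$, is zero. We apply this to $H$ and to its derivatives in $\theta'$. Define
\[
R_\theta(u)=\frac{\Lambda_{c,r}(u)}{\gamma\sin(2cu)}=\frac{\cot(cu)+(1-2r)\tan(cu)}{2\gamma}.
\]
Its residue is $1/(2\gamma c)$ at multiples of $\pi/c$, and $(2r-1)/(2\gamma c)$ at odd multiples of $\pi/(2c)$. Since $r<1$, the point $\pi/c$ is the least positive pole with the same residue as the pole at zero. So $R_\theta$ determines $c$, then $\gamma$, then $r$. If $H_{\theta,\theta'}\equiv0$, then $b\gamma'\ne0$ and $R_{\theta'}=R_\theta$. Hence $\theta'=\theta$.

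For $\theta'$ near $\theta$ we have $H_{\theta,\theta'}=\gamma\gamma'\sin(2cu)\sin(2bu)(R_{\theta'}-R_\theta)$. Suppose its derivative at $\theta'=\theta$ in a direction $v$ vanishes identically. Then
\[
v_1\partial_cR_\theta+v_2\partial_rR_\theta+v_3\partial_\gamma R_\theta\equiv0 .
\]
Only $\partial_cR_\theta$ has a double pole at $\pi/c$, so $v_1=0$. Of the other two, only $\partial_\gamma R_\theta$ has a pole at zero. So $v_3=0$, and then $v_2=0$.

If the lemma failed, there would be pairs $\theta_k\ne\theta_k'$ along which the sum divided by $|\theta'_k-\theta_k|^2$ tends to zero. Pass to a subsequence along which $\theta_k$, $\theta'_k$ and the unit vectors in the directions $\theta_k'-\theta_k$ converge. By the first paragraph, $\theta_k$ and $\theta_k'$ have the same limit. The derivative in the limiting direction then vanishes at every $1/l$, $l\ge l_0$. This contradicts the second paragraph.
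\end{proof}

\section{Proofs for the characteristic function estimators}

\subsection{Proof of Theorem~\ref{thm:iv}}\label{app:iv}
\begin{proof}
\emph{Residuals.} Let
\[
\gamma_j=\frac1n\sum_t(z_{j,t}-\overline z_j)D_t,\qquad
\beta_j=\frac1n\sum_t(z_{j,t}-\overline z_j)D_t^2 .
\]
The mean absolute deviation of numbers in $[-1,1]$ is at most one, so $|\gamma_j|\le1$ and $|\widehat\phi_j|\le1$. Define errors $e_0,e_j$ by
\begin{align*}
\widehat\phi_0(u)&=\varphi(u)\Lambda_{c,r_n}(u)+e_0(u),\\
\widehat\phi_j(u)&=\varphi(u)\{-2\beta_j\sin^2(cu)+i\gamma_j\sin(2cu)\}+e_j(u).
\end{align*}
The martingale differences $\zeta_t=e^{iuY_t}-\E(e^{iuY_t}\mid\F_{t-1})$ have conditional variance at most one. Let $\overline\zeta$ be their average. By \eqref{eq:condcf} and \eqref{eq:alternate}, $|e_0-\overline\zeta|\le1/n$ and $e_j=n^{-1}\sum_tz_{j,t}\zeta_t-\overline z_j\overline\zeta$. Each error therefore has norm at most $2n^{-1/2}$.

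Put $\theta_j=(c,r_n,\gamma_j)$ and $\varepsilon_j=|e_j|+3|e_0|$. For every $\theta'\in\Theta$,
\begin{equation}\label{eq:residual}
\bigl|\Delta_j(u;\theta')-|\varphi(u)|^2\Lambda_{c,r_n}(u)H_{\theta_j,\theta'}(u)\bigr|\le\varepsilon_j(u),
\qquad\E\varepsilon_j(u)^2\le\frac{64}n .
\end{equation}
On $\mathcal E_n$ we may take $\theta'=\theta_j$, for which $H=0$. Hence
\begin{equation}\label{eq:losstrue}
\E[\mathcal L_n(c)\ind_{\mathcal E_n}]\le64/n .
\end{equation}
Markov's inequality proves coverage.

\emph{One of the weights is informative.} The function $\Gamma(y)=\E\tanh(U_1+y)$ is strictly increasing. Thus
\[
a_*=\min\{\Gamma(2c)-\Gamma(0),\ \Gamma(0)-\Gamma(-2c)\}>0 .
\]
We can write $\tanh Y_t=\Gamma(0)+a_tD_t+\xi_t$, where $a_t\ge a_*$ and $\xi$ is a martingale difference sequence with conditional variances at most one. For $K=2^j$, Lemma~\ref{lem:key}(a) and \eqref{eq:alternate} give, on $\mathcal E_n$,
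\[
-K\gamma_j\ge-B_K(\tanh Y,D)-\frac Kn
\ge a_*\Bigl(\frac{r_0}2-\frac1K\Bigr)-|B_K(\xi,D)|-\frac{2K}n .
\]
Let $\epsilon>0$. By Lemma~\ref{lem:key}(b), we can fix $j$ so large that $1/K\le r_0/8$ and $\Pr\{|B_K(\xi,D)|>a_*r_0/8\}\le\epsilon$ for all $n\ge K$ and all predictable flows. For large $n$, it follows that $|\gamma_j|\ge\gamma_0:=a_*r_0/(8K)$ on $\mathcal E_n$, outside an event of probability at most $\epsilon$.

\emph{Conclusion.} Since $\varphi$ is continuous at zero, there is $l_0$, depending only on $F$, such that $|\varphi(1/l)|^2\Lambda_{c,r_n}(1/l)\ge1/2$ for $l\ge l_0$. Given $b$, let $\theta'=(b,r',\gamma')$ consist of the values that attain the minima in $\mathcal L_n(b)$ for our fixed $j$. Apply \eqref{eq:residual} for $l_0\le l\le J$, and use $|H|\le2$ for $l>J$. On $\mathcal E_n\cap\{|\gamma_j|\ge\gamma_0\}$, Lemma~\ref{lem:ident} yields, for all $b$ at once,
\[
\kappa(b-c)^2\le8\cdot2^j\mathcal L_n(b)+8\sum_{l=1}^J2^{-l}\varepsilon_j(1/l)^2+\frac8n .
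\]
For $b\in\mathcal C_n\cup\{\widehat c_{\mathrm{IV}}\}$ we have $\mathcal L_n(b)\le\mathcal L_n(c)+64/(\delta n)$. By \eqref{eq:residual}, \eqref{eq:losstrue} and Markov's inequality, the probability in the theorem is at most $\epsilon+A/x^2$ for large $n$. Here $A$ does not depend on $n$, $x$ or the flow. Let $x\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vol}}\label{app:vol}
\begin{proof}
Write
\[
\sin(uY_t)=e^{-V_tu^2/2}D_t\sin(2cu)+\xi_t(u),
\]
where the first term is the conditional mean. Lemma~\ref{lem:key}(a) gives
\[
S(u)=2c\sin(2cu)A(u)+N(u),
\]
with
\[
A(u)=\frac1n\sum_te^{-V_tu^2/2}h_t,\qquad
N(u)=-2cB_K(\xi(u),D)-B_K(\sin(uY),U).
\]
Always $A\ge0$. If $r_n\ge r_0$ and $K\ge4/r_0$, then $A(u)\ge(r_0/4)e^{-3u^2/2}$.

Since $\E(Y_t^2\mid\F_{t-1})\le7$, the derivatives $\xi'_t(u)$ are martingale differences with conditional variance at most $7$. Also $\|W_t^{Y\cos(uY)}\|_2\le\sqrt7K$. By Lemma~\ref{lem:key}(b,c), $\|N'(u)\|_2$ is at most $C(K^{-1/2}+Kn^{-1/2})$ for predictable flow and $CKn^{-1/2}$ for exogenous flow. With either choice of $(K,\tau)$, the relevant bound is at most $C\tau/\log n$. Integrating from $N(0)=0$ and applying Markov's inequality gives
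\[
\Pr\Bigl\{\sup_{0\le u\le\sqrt{\log n}}|N(u)|\ge\tau\Bigr\}\le C(\log n)^{-1/2}.
\]

Work outside this event, and put $u_*=\pi/(2c)\in[\pi/2,\infty]$. Then $S(u)>-\tau$ for $u\le\min\{u_*,\sqrt{\log n}\}$, so $\widehat c_{\mathrm Z}\le c$.

Now suppose $r_n\ge r_0$ and $c\ge10(\log n)^{-1/2}$. Let $d$ be the middle expression in \eqref{eq:volbound}. For large $n$ we have $u_*+1\le\frac15\sqrt{\log n}$, and so
\[
d\le Cn^{-1/6+3/50}\log^2n\le Cn^{-1/10}\le\tfrac12 .
\]
Hence $\sin\{2c(u_*+d)\}=-\sin(2cd)\le-cd$, and
\[
S(u_*+d)\le-\tfrac12r_0c^2d\,e^{-3(u_*+1)^2/2}+\tau=-\tau .
\]
Therefore $\widehat u\le u_*+d$ and $c-\widehat c_{\mathrm Z}\le\pi d/(2u_*^2)\le d$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
We repeatedly use $|\sqrt{x_+}-\sqrt s|\le|x-s|^{1/2}$ for $s\ge0$, followed by Jensen's inequality.

\subsection{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
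Put $s=4c^2$, $\lambda=sr_n$, $V=\E U_1^2$ and $\mu_3=\E U_1^3$. By \eqref{eq:alternate}, $\|W_t^Y\|_2\le C\sqrt K$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:BYY}
B_K(Y,Y)=-s\overline h+2cB_K(U,D)+B_K(Y,U),\qquad
\|B_K(Y,U)\|_2\le C\sqrt{K/n}.
\end{equation}
Also $\E(Y_t^2\mid\F_{t-1})=V+sD_t^2$, so $\|\widehat\mu_2-V-\lambda\|_2\le Cn^{-1/2}$. Applying \eqref{eq:BYY} with $\sqrt n$ in place of $K$ shows that, for every predictable flow,
\begin{equation}\label{eq:Vhat}
\|\widehat\lambda-\lambda\|_2+\|\widehat V-V\|_2\le Cn^{-1/4}.
\end{equation}

\emph{Parts (a) and (b).} Because $D_t^3=D_t$, the variables
\[
\zeta_t=Y_t^3-(s+3V)Y_t-\mu_3
\]
are martingale differences. Their conditional variances are bounded. Averaging them and using \eqref{eq:alternate} gives $\|\widehat\mu_3-\mu_3\|_2\le Cn^{-1/2}$. Let $\tau=(K/n)^{1/4}$. The difference
\[
B_K(Y,Y^3-\widehat\mu_3)-(s+3V)B_K(Y,Y)=B_K(Y,\zeta)+(\mu_3-\widehat\mu_3)B_K(Y,1)
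\]
has expected absolute value at most $C\tau^2$, by Lemma~\ref{lem:key}(c) and Cauchy--Schwarz. The event $|B_K(Y,Y)|>\tau$ therefore contributes at most $C(\tau+n^{-1/4})^{1/2}\le C\tau^{1/2}$ to the risk.

On the complementary event the error is $c$. If $r_n\ge r_0$, then $\overline h\ge r_0/4$, and \eqref{eq:BYY} gives
\[
r_0c^2\le\tau+2c|B_K(U,D)|+|B_K(Y,U)| .
\]
Thus $c\le C|B_K(U,D)|+C\{\tau+|B_K(Y,U)|\}^{1/2}$. Taking expectations and using Lemma~\ref{lem:key}(b) proves both parts.

\emph{Part (c).} For Gaussian innovations, $\E(Y_t^4\mid\F_{t-1})=(s^2+6Vs)D_t^2+3V^2$. Hence
\[
\widehat\mu_4-3\widehat\mu_2^2=s\lambda-3\lambda^2+e_4,\qquad\E|e_4|\le Cn^{-1/2}.
\]
Put $e=\widehat\lambda-\lambda$, and suppose $r_n\ge r_0$, so that $r_0s\le\lambda\le\widehat\lambda+|e|$. If $\widehat\lambda>n^{-1/4}$, then
\[
\Bigl|\frac{\widehat\mu_4-3\widehat\mu_2^2}{\widehat\lambda}+3\widehat\lambda-s\Bigr|
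=\frac{|e_4+e(3\widehat\lambda+3\lambda-s)|}{\widehat\lambda}
\le n^{1/4}|e_4|+C|e|+Cn^{1/4}e^2 .
\]
Otherwise $s\le(n^{-1/4}+|e|)/r_0$. By \eqref{eq:Vhat}, both bounds have expectation $O(n^{-1/4})$. Taking square roots proves (c).
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm:minimax}}
For fair flow and innovations in $\mathcal M\cup\mathcal V$, write
\[
Y_tY_{t+1}=4c^2D_tD_{t+1}+2cD_{t+1}U_t+Y_tU_{t+1}.
\]
The first terms are bounded, $2$-dependent and have mean $-c^2$. The other two form martingale difference sequences with bounded variances. So the average of $-Y_tY_{t+1}$ estimates $c^2$ with $L^2$ error $O(n^{-1/2})$. Roll's estimator, the square root of its positive part, has risk $O(n^{-1/4})$.

Proposition~\ref{prop:upper} covers the other polynomial entries. Since $c$ and $\widehat c_{\mathrm Z}$ lie in $[0,1]$, Theorem~\ref{thm:vol} bounds the risk of $\widehat c_{\mathrm Z}$ by $C(\log n)^{-1/2}$. The bound in the last row is trivial.\qed

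\section{Proofs of the lower bounds}\label{app:lower}
The flow classes are nested and $\mathcal G\subset\mathcal M\cap\mathcal V$. It therefore suffices to treat five cases: fair, exogenous and adapted flow in $\mathcal G$, predictable flow in $\mathcal M$, and exogenous flow in $\mathcal V$.

Take two models with half-spreads $c_1,c_2$, in each of which $\Pr(r_n\ge1/4)\to1$. Let $P_1,P_2$ be the laws of their returns. The triangle inequality gives
\begin{equation}\label{eq:twopoint}
\mathcal R_n\ge\frac{|c_1-c_2|}2\Bigl\{\int\min(dP_1,dP_2)-o(1)\Bigr\}.
\end{equation}
The integral is at least $\frac12e^{-\KL}$, and $\KL\le\log(1+\chi^2)$, where the divergences may be taken in either order \citep[Section~2.4]{tsybakov2009}. A bounded divergence thus gives a lower bound of order $|c_1-c_2|$.

\subsection{Fair and adapted flow}
Compare Roll's model with $V=1$ and $c=n^{-1/4}$ to the same model with zero spread. If $D'$ is an independent copy of $D$, the Gaussian likelihood ratio gives
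\[
1+\chi^2=\E\exp\Bigl(4c^2\sum_tD_tD_t'\Bigr).
\]
Given $D'$, the exponent is linear in $Q_0,\ldots,Q_n$, with coefficients at most $4c^2$ in absolute value. Hence $1+\chi^2\le\exp\{8(n+1)c^4\}$, which is bounded.

For adapted flow, apply Proposition~\ref{prop:hidden} with $c=1/4$. Since $\Phi(-1/4)>0.4$, the martingale law of large numbers gives $\Pr(r_n\ge1/4)\to1$. The returns have the same law as under zero spread and fair flow, so \eqref{eq:twopoint} applies.\qed

\subsection{Exogenous flow: the rate $n^{-1/8}$}
Let $c=n^{-1/8}$ and $V=1$. Model 1 has half-spread $c$ and fair flow. For model 2, split $\{0,\ldots,n\}$ into at most $\sqrt n+2$ consecutive blocks of lengths $L_b\le\lceil\sqrt n\rceil$. Write $b(t)$ for the block containing $t$, and give the blocks independent uniform signs $S_b$. Given these signs, let the $Q_t$ be independent with means $\frac35S_{b(t)}$. The half-spread is $5c/4$. Within a block, reversals have probability $8/25$, so $r_n\to8/25$ in probability.

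Put $\mu_1=0$ and $\mu_2=3c/4$. In model $i$ write $c_iQ_t=X_t+\mu_iS_{b(t)}$. In both models, given the block signs, the $X_t$ are independent with mean zero and variance $c^2$, and $|X_t|\le2c$.

\emph{A more informative experiment.} Suppose we observe
\[
Z_t=X_t+\epsilon_t,\qquad Z_b'=\mu_iS_b+\epsilon_b',
\]
with independent $N(0,1/8)$ errors. Then $Z_t-Z_{t-1}+Z'_{b(t)}-Z'_{b(t-1)}$ equals $2c_iD_t$ plus Gaussian noise. The noise covariance $\Sigma$ is the same in both models. Differencing has operator norm at most two, so $\Sigma\preceq(4/8+4/8)I=I$. Adding independent $N(0,I-\Sigma)$ noise produces the returns. By data processing, it suffices to bound the divergence for $(Z,Z')$.

\emph{The divergence.} Let $g_0$ be the density of $Z_t$ in model 1. It is even, and $g_0\ge e^{-4c^2}G_{1/8}$. In model 2, write its density given $S_{b(t)}=\pm1$ as $g_0(1\pm o+e)$, with $o$ odd and $e$ even. The functions $1,o,e$ are orthogonal in $L^2(g_0)$, whose norm we denote by $\|\cdot\|$. For a compactly supported signed measure $\nu$, the Hermite expansion gives
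\[
\int\frac{(G_v*\nu)^2}{G_v}=\sum_{k\ge0}\frac{(\int x^k\,d\nu)^2}{v^kk!}.
\]
Both $g_0o$ and $g_0e$ have the form $G_{1/8}*\nu$, where $\nu$ lives on $[-2c,2c]$ and has total variation at most two. Its moments vanish below order three for $o$, and below order four for $e$. Hence $\|o\|^2\le Cc^6$ and $\|e\|^2\le Cc^8$. The blocks are independent. With independent uniform signs $S,S'$,
\begin{align*}
1+\chi^2&=\prod_b\E\bigl[(1+SS'\|o\|^2+\|e\|^2)^{L_b}e^{8\mu_2^2SS'}\bigr]\\
&\le\prod_be^{L_b\|e\|^2}\cosh\bigl(L_b\|o\|^2+8\mu_2^2\bigr)\\
&\le\exp\bigl\{Cnc^8+C\sqrt n\,(\sqrt n\,c^6+c^2)^2\bigr\}.
\end{align*}
This is bounded when $c=n^{-1/8}$.\qed

\subsection{Predictable flow: the rate $n^{-1/10}$}
We first show that a drift of mean square $O(\eta^4)$ can confine a walk with steps of size $\eta$.

\begin{lemma}\label{lem:confine}
Let $0<\eta\le1/100$ and $\beta_\eta(z)=-64\eta^2z/(1-z^2)$. Suppose
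\[
z_0=0,\qquad z_t=z_{t-1}+\beta_\eta(z_{t-1})+\xi_t,\qquad|\xi_t|\le\eta .
\]
Then $|z_t|<1$ and $|\beta_\eta(z_t)|\le2\eta$ for all $t$. If, in addition, $\xi$ is adapted to some filtration and its conditional means are at most $\eta^2$ in absolute value, then $\sum_{t<n}\E\beta_\eta(z_t)^2\le Cn\eta^4$.
\end{lemma}
\begin{proof}
Let $\Psi(z)=-\log(1-z^2)$, so that $\beta_\eta=-32\eta^2\Psi'$. We show by induction that $|z_t|\le1-16\eta$. In this range $|\Psi'(z)|\le1/(1-|z|)$ gives $|\beta_\eta|\le2\eta$, and the drift points toward zero. A step from $|z|\le1-17\eta$ therefore stays in the range. If $|z|>1-17\eta$, then $|\Psi'(z)|\ge2/(51\eta)$. So $|\beta_\eta(z)|>\eta$, and the step moves inward.

Each step has length at most $3\eta\le\frac3{16}(1-|z|)$. Along it, $\Psi''(z)=(1-z)^{-2}+(1+z)^{-2}$ grows by a factor at most $(16/13)^2<2$. Also $\Psi''\le2\Psi'^2+4$. By Taylor's theorem, the conditional mean of $\Psi(z_t)-\Psi(z_{t-1})$ is at most
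\[
\eta^2(-32\Psi'^2+|\Psi'|+9\Psi'')\le\eta^2(37-13\Psi'^2),
\]
with derivatives evaluated at $z_{t-1}$. Since $\Psi\ge0=\Psi(0)$, summing gives $\sum_{t<n}\E\Psi'(z_t)^2\le3n$.
\end{proof}

\emph{The innovation laws.} Let $c=n^{-1/10}$, with $n$ large, and put
\[
(c_1,\alpha_1)=(c,\tfrac12),\qquad(c_2,\alpha_2)=(\tfrac54c,\tfrac8{25}),\qquad
\nu_i=(1-\alpha_i)\delta_0+\tfrac{\alpha_i}2(\delta_{2c_i}+\delta_{-2c_i}).
\]
Let $g(y)=\frac12\cosh^{-2}y$ and $\psi=-g'/g=2\tanh$. The innovation densities of the two models are
\[
f_1=g*\nu_2,\qquad f_2=g*\nu_1 .
\]
Both have mean zero. Since $g\le2e^{-2|y|}$ has sixth moment at most $22.5$, both are allowed in $\mathcal M$ for small $c$. Define
\[
o_i(y)=\frac{f_i(y-2c_i)-f_i(y+2c_i)}{2f_i(y)},\qquad
e_i(y)=\frac{f_i(y-2c_i)+f_i(y+2c_i)}{2f_i(y)}-1 .
\]
The first three derivatives of $g$ are bounded by $Cg$, and $g(y+x)\le e^{2|x|}g(y)$. Taylor expansion and the symmetry of $\nu_1,\nu_2$ give, uniformly in $y$,
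\begin{equation}\label{eq:expand}
f_i=g\{1+O(c^2)\},\qquad o_i=2c_i\psi+O(c^3),\qquad e_i=O(c^2).
\end{equation}

\emph{One step of the flow.} Suppose that, in model $i$, the mean of $Q_{t-1}$ given the past returns is $m$. Let $d$ be a function of those returns. When $Q_{t-1}=q$, reverse the sign with probability
\begin{equation}\label{eq:reverse}
\frac{\alpha_i-qd}{1+qm},
\end{equation}
using an independent uniform variable included in $\F_0$. This flow is predictable. Given the past returns, $D_t=\pm1$ has probability $(\alpha_i\pm d)/2$. The conditional density of $Y_t$ is therefore
\begin{equation}\label{eq:predictive}
p_i=f_i(1+\alpha_ie_i+d\,o_i)=g*\nu_1*\nu_2+d\,f_io_i .
\end{equation}
The conditional means of $Q_t$ and $Q_t\ind\{D_t=0\}$ are $m+2d$ and $m+d$. By Bayes' rule, the mean of $Q_t$ after observing $Y_t=y$ is
\begin{equation}\label{eq:update}
\frac{m+2d+\alpha_io_i(y)+d\,e_i(y)}{1+\alpha_ie_i(y)+d\,o_i(y)}=:m+2d+N_i(y).
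\end{equation}
The tower property gives $\int N_ip_i=0$. For $|m|,|d|\le1$, \eqref{eq:expand} gives
\begin{equation}\label{eq:N}
N_i=2\alpha_ic_i\psi+O(c^2+c|d|).
\end{equation}

\emph{The controls.} We define two functions $m_1,m_2$ of the past returns, both starting at zero. At each date put
\[
z=10m_1,\qquad z'=10(m_1-\tfrac54m_2),
\]
and choose $d_1,d_2$ by
\[
20d_1=\beta_\eta(z),\qquad20(d_1-\tfrac54d_2)=\beta_{\eta'}(z'),
\]
where $\eta=C_1c$ and $\eta'=C_2c^2$. Update $m_i$ by \eqref{eq:update} with $(m,d)=(m_i,d_i)$. Then $z$ and $z'$ follow the recursion of Lemma~\ref{lem:confine}, with
\[
\xi=10N_1,\qquad\xi'=10(N_1-\tfrac54N_2).
\]
We choose $C_1$, then $C_2$, and then take $c$ small. By \eqref{eq:N}, $|\xi|\le\eta$ for a large absolute constant $C_1$. As long as the pathwise conclusions of the lemma hold, and $\eta'\le\eta$, we have $|d_1|,|d_2|\le\eta$. The leading terms of $\xi'$ cancel, because $2\alpha_1c_1=\frac54\cdot2\alpha_2c_2=c$. Hence $|\xi'|\le C(1+C_1)c^2\le\eta'$ for large $C_2$.

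By induction, $|z|,|z'|<1$ along \emph{every} sequence of returns. Thus $|m_1|\le0.1$ and $|m_2|\le0.16$, and the probabilities \eqref{eq:reverse} lie in $[0.27,0.6]$ for small $c$. Define model $i$ by a uniform $Q_0$ and the rule \eqref{eq:reverse} with $(m_i,d_i)$. By induction, $m_i$ is the true conditional mean in model $i$. The martingale law of large numbers gives $\Pr(r_n\ge1/4)\to1$ in both models.

\emph{The divergence.} By \eqref{eq:expand} and \eqref{eq:predictive},
\[
p_1-p_2=2c(d_1-\tfrac54d_2)\psi g+O\bigl(c^3(|d_1|+|d_2|)\bigr)g .
\]
Hence, with a constant that does not depend on $C_1$ or $C_2$,
\begin{equation}\label{eq:pdiff}
|p_1-p_2|\le C\bigl\{c|\beta_{\eta'}(z')|+c^3|\beta_\eta(z)|\bigr\}g .
\end{equation}
Work under model 1 and condition on the past returns. The mean of $\xi$ is zero. The mean of $\xi'$ has absolute value
\[
\frac{25}2\Bigl|\int N_2(p_1-p_2)\Bigr|\le Cc(c\eta'+c^3\eta)=C(C_2+C_1c)c^4\le\eta'^2,
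\]
provided $C_2$ was chosen large enough. The mean square bound of Lemma~\ref{lem:confine} thus applies to both $z$ and $z'$. Since $p_2\ge g/2$, the chain rule and \eqref{eq:pdiff} give
\[
\KL(P_1,P_2)\le\sum_{t=1}^n\E_1\int\frac{(p_1-p_2)^2}{p_2}
\le Cn(c^2\eta'^4+c^6\eta^4)\le Cnc^{10}.
\]
This is bounded when $c=n^{-1/10}$.\qed

\subsection{Stochastic volatility: the rate $(\log n)^{-1/2}$}
Call a density a \emph{scale mixture} if it equals $\int G_v\,d\Pi(v)$ for a probability measure $\Pi$ on $[1,3]$.

\begin{lemma}\label{lem:absorb}
Let $k\ge1$ and $b^2\le1/(200k)$. There is a density $g$ with the following property. For every symmetric signed measure $\nu$ on $[-b,b]$ with mass one and total variation at most $10$, the function $g*\nu$ is within $Ck2^{-k}$ in $L^1$ of a scale mixture.
\end{lemma}
\begin{proof}
On $[1,3]$ let $w(v)=(v-1)(3-v)$ and $\omega=w^{2k}/Z$, where $Z=\int w^{2k}\ge2/(2k+1)$. Put $g=\int G_v\,\omega(v)\,dv$, and let $a_j=\int x^{2j}\,d\nu$. For $v\ge1$, the $m$th derivative of $G_v$ in $y$ has $L^1$ norm at most $\sqrt{m!}$. By Taylor's theorem and the heat equation $\partial_y^2G_v=2\partial_vG_v$,
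\[
\Bigl\|G_v*\nu-\sum_{j=0}^k\frac{2^ja_j}{(2j)!}\partial_v^jG_v\Bigr\|_{L^1}\le10b^{2k+2}\le2^{-k}.
\]
Integrate against $\omega$ and integrate by parts. There are no boundary terms. Thus $g*\nu$ is within $2^{-k}$ of $\int G_v\,\widetilde\omega(v)\,dv$, where
\[
\widetilde\omega=\sum_{j=0}^k\frac{(-2)^ja_j}{(2j)!}\,\omega^{(j)},\qquad\int\widetilde\omega=1 .
\]
Leibniz's rule, with $(v-1)+(3-v)=2$, gives $|\omega^{(j)}|\le(4k)^jw^{2k-j}/Z$. Since $|a_j|\le10b^{2j}$,
\[
|\widetilde\omega-\omega|\le\frac{10}Z\sum_{j=1}^k25^{-j}w^{2k-j}.
\]
This is at most $\frac{20}{23}\omega$ where $w\ge1/2$, and at most $2^{-k}/Z$ elsewhere. So the negative part of $\widetilde\omega$ has mass at most $Ck2^{-k}$. Take $\Pi$ to be its normalized positive part.
\end{proof}

Let $k=\lceil2\log_2n\rceil$, $c_1=c=(5000k)^{-1/2}$ and $c_2=5c/4$. Take $g$ from Lemma~\ref{lem:absorb} with $b=5c$. In this subsection, hats denote Fourier transforms. In both models the signs are independent and exogenous. Their probabilities $(p_-,p_+)$ are $(\frac12,\frac12)$ in model 1 and $(\frac45,\frac15)$ in model 2. The reversal frequencies converge to $1/2$ and $8/25$.

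\emph{An exact identity.} For now, allow signed densities. Given the signs, let the $U_t$ be independent with densities $g*\nu^{(i)}_{Q_{t-1}Q_t}$. Summing over the signs shows that the joint Fourier transform of the returns in model $i$ is
\begin{equation}\label{eq:product}
w_i^{\mathsf T}M_i(u_1)\cdots M_i(u_n)w_i,
\end{equation}
where $w_i=(\sqrt{p_-},\sqrt{p_+})^{\mathsf T}$ and
\[
M_i(u)_{qq'}=\sqrt{p_qp_{q'}}\ \widehat g(u)\,\widehat\nu^{(i)}_{qq'}(u)\,e^{\mathrm i c_iu(q'-q)}.
\]
With $\sinc x=(\sin x)/x$, put
\begin{gather*}
a_1=\cos(2c_1u)\sinc(2c_2u),\qquad a_2=\cos(2c_2u)\sinc(2c_1u),\\
z_1=\tfrac43(a_1-a_2),\qquad z_2=\tfrac53a_1-\tfrac{16}{15}a_2,
\end{gather*}
and define the measures by
\[
\begin{array}{c|ccc}
&\widehat\nu_{-+}=\widehat\nu_{+-}&\widehat\nu_{--}&\widehat\nu_{++}\\\hline
i=1&\sinc(2c_2u)&1+z_1&1-z_1\\
i=2&\sinc(2c_1u)&\frac58(1+z_2)&\frac52(1-z_2)
\end{array}
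\]
The functions $a_1,a_2$ and the two sinc functions are characteristic functions of symmetric laws on $[-5c,5c]$. Also $z_1(0)=0$ and $z_2(0)=3/5$. So every measure in the table is symmetric, lives on $[-5c,5c]$, has mass one, and has total variation at most $\frac52(1+\frac53+\frac{16}{15})<10$.

In the order $(-,+)$,
\[
M_i=\frac{\widehat g}2\begin{pmatrix}1+z_i&x_i+\mathrm iy\\x_i-\mathrm iy&1-z_i\end{pmatrix},\qquad
x_1=a_1,\quad x_2=\tfrac45a_2 .
\]
The entry $y=\sin(2c_1u)\sin(2c_2u)/(2c_2u)$ is common to both models, because $c_1=\frac45c_2$. The rotation
\[
O=\frac1{\sqrt{10}}\begin{pmatrix}3&1\\-1&3\end{pmatrix}
\]
satisfies $Ow_1=w_2$. Conjugation by $O$ preserves the trace and $y$, and maps $(z,x)$ to $(\frac45z+\frac35x,\ \frac45x-\frac35z)$. It thus sends $(z_1,x_1)$ to $(z_2,x_2)$, so $OM_1(u)O^{\mathsf T}=M_2(u)$ for every $u$. By \eqref{eq:product}, the two signed laws of the returns are equal.

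\emph{Passing to the class $\mathcal V$.} Replace each $g*\nu^{(i)}_{qq'}$ by the scale mixture from Lemma~\ref{lem:absorb}. Given the signs, draw the $V_t$ independently from the corresponding mixing laws, and include them in $\F_0$. This gives two models in $\mathcal V$ with exogenous flow. Each return law has changed in $L^1$ by at most $(1+Ck2^{-k})^n-1$, which tends to zero. The integral in \eqref{eq:twopoint} therefore tends to one, while $c_2-c_1$ has order $(\log n)^{-1/2}$. This completes the proof of Theorem~\ref{thm:minimax}.\qed

\end{document}
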